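\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathcal P}}
\def\Q{{\mathcal Q}}
\def\X{{\mathcal X}}
\def\sK{{\mathsf K}}
\def\sL{{\mathsf L}}
\def\sW{{\mathsf W}}
\def\sE{{\mathsf E}}
\def\sG{{\mathsf G}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Local Differential Privacy from Contraction of $\sE_\gamma$-Divergence on a Single Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanism is known to be $(\eps,\delta)$-locally differentially private (LDP) exactly when it contracts the $\sE_\gamma$-divergence of every pair of input distributions. We prove a version of this equivalence for a single pair. If $(P',Q')$ obeys the contraction inequalities that $(\eps,\delta)$-LDP imposes on the outputs of $(P,Q)$, then some $(3\eps/2,\delta)$-LDP mechanism maps $P$ exactly to $P'$ and $Q$ exactly to $Q'$. This holds for all $\eps$ and $\delta$ on general alphabets, and the factor $3/2$ is optimal. To keep $\eps$ unchanged, one term of the inequalities must be divided by $1+\eps+1/(1+e^\eps)$, and this constant is optimal for every $\eps>0$ and $\delta<1$. For $d$-dimensional models, the worst-case privacy level needed for one mechanism to simulate all $\eps$-LDP mechanisms is $(1+d/2)\eps$, up to an additive $O(d\log(d+1))$. We apply these results to private estimation and testing.
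\end{abstract}

\section{Introduction}

Under local differential privacy (LDP) \cite{EGS,KLNRS}, users randomize their own records before anyone else sees them. The statistical cost of doing so is usually analyzed through contraction. A private mechanism brings input distributions closer together, and this yields lower bounds for testing and estimation \cite{DJW,KOV}. Asoodeh, Aliakbarpour and Calmon \cite[Theorem 1]{AAC} showed that contraction also characterizes privacy. In terms of the $\sE_\gamma$-divergence
\[
\sE_\gamma(P\|Q)\coloneqq\tfrac12\|P-\gamma Q\|-\tfrac12|\gamma-1|,\qquad\gamma>0,
\]
they proved that a mechanism $\sK$ is $(\eps,\delta)$-LDP if and only if
\begin{equation}\label{eq:AAC}
\sE_{e^\eps}(P\sK\|Q\sK)\le\delta\,\sE_{e^\eps}(P\|Q)\qquad\text{for all }P,Q.
\end{equation}

The implication from privacy to contraction has since been sharpened considerably. For $\delta=0$, Asoodeh and Zhang \cite{AZ} found the optimal contraction coefficient of KL divergence, and Zamanlooy and Asoodeh \cite{ZA} treated $\sE_\gamma$ at orders other than $e^\eps$. The strongest bound on $\sE_\gamma$ is due to Zamanlooy et al.\ \cite{ZADC} for $\delta=0$ and to Nuradha, George and Hirche \cite[Theorem 1]{NGH} in general. It says that $P'=P\sK$ and $Q'=Q\sK$ satisfy
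\begin{equation}\label{eq:contr}
\sE_\gamma(P'\|Q')\le\delta\,\sE_\gamma(P\|Q)+(1-\delta)\,\sG_\gamma(P\|Q)\qquad\text{for all }\gamma>0,
\end{equation}
where
\[
\sG_\gamma(P\|Q)\coloneqq\frac{\big[(e^\eps-1)\sE_\gamma(P\|Q)-|\gamma-1|\big]_+}{e^\eps+1}.
\]
At $\gamma=e^\eps$ this is \eqref{eq:AAC}. For $\delta=0$ and finite alphabets, Ghazi et al.\ \cite{GNCI} showed that each inequality in \eqref{eq:contr} is attained by a mechanism that depends on $\gamma$. Building on \cite{KOV,PAJL}, they also proved that every extreme achievable output pair arises from randomized response on likelihood-ratio intervals. One mechanism is optimal for all criteria at once when the input is binary \cite[Theorem 18]{KOV}, but this fails on larger alphabets (see \cite{NPL,Release}).

To our knowledge, the implication from contraction to privacy has not been strengthened. It uses \eqref{eq:AAC} at all pairs of point masses, where the inequality restates the definition of LDP. A testing problem, however, involves only two distributions, and they are rarely point masses. Does contraction on that one pair already guarantee that a private mechanism can produce the output?

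We show that it does, and we determine the price. For any two pairs of distributions,
\begin{center}
\emph{if \eqref{eq:contr} holds, then $P'=P\sK$ and $Q'=Q\sK$ for some $(\tfrac32\eps,\delta)$-LDP mechanism $\sK$.}
\end{center}
For every $\delta<1$, this becomes false if $\frac32\eps$ is replaced by any number below $\frac32\eps-4$ (Theorem~\ref{thm:main}). The result is a private counterpart of Blackwell's theorem \cite{Blackwell}, which describes by $\sE_\gamma$ inequalities the pairs reachable through an unconstrained channel. We also find the exact factor by which $\sG_\gamma$ must be reduced for the conclusion to hold at level $\eps$ itself (Theorem~\ref{thm:kappa}). Finally, for pure LDP, we identify $3/2$ as the case $d=1$ of the optimal factor $1+d/2$ for simulating all private mechanisms on a $d$-dimensional model (Theorem~\ref{thm:model}).

\noindent\textbf{Notation.} All alphabets are standard Borel spaces, and $\P(\X)$ is the set of distributions on $\X$. For a signed measure $\nu$ and a Markov kernel $\sK$, we put $\|\nu\|=|\nu|(\X)$ and $\nu\sK=\int\sK(\cdot|x)\nu(\dd x)$. Logarithms are natural and $[t]_+=\max\{t,0\}$. Throughout, $\eps>0$, $\delta\in[0,1)$, and
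\[
\lambda\coloneqq e^\eps-1,\qquad\theta\coloneqq\frac{\lambda}{\lambda+2}=\tanh\frac\eps2.
\]
Input pairs satisfy $P\ne Q$, the other case being trivial.

\section{Preliminaries}

\subsection{$f$-Divergences and Comparison of Pairs}
For convex $f$ with $f(1)=0$, let $D_f(P\|Q)=\int f(\dd P/\dd Q)\,\dd Q$, with the usual convention for the singular part. Each $\sE_\gamma$ is an $f$-divergence, and $\sE_\gamma(P\|Q)=\gamma\,\sE_{1/\gamma}(Q\|P)$. The same identity holds for $\sG_\gamma$, so statements for $\gamma<1$ follow from those for $\gamma>1$ by exchanging $P$ and $Q$.

We say that $(P,Q)$ \emph{dominates} $(P',Q')$ if $P'=P\sW$ and $Q'=Q\sW$ for some kernel $\sW$. Blackwell's theorem for pairs \cite{Blackwell,Torgersen} states that this is the case if and only if $\sE_\gamma(P'\|Q')\le\sE_\gamma(P\|Q)$ for all $\gamma>0$.

\subsection{Local Differential Privacy}
\begin{definition}[\cite{EGS,KLNRS}]
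A kernel $\sK$ is $(\eps,\delta)$-LDP if $\sK(A|x)\le e^\eps\sK(A|x')+\delta$ for all inputs $x,x'$ and all events $A$. The class of such kernels is $\Q_{\eps,\delta}$. When $\delta=0$ we write $\eps$-LDP and $\Q_\eps$.
\end{definition}

These classes are closed under post-processing. Given $\sK$, let $\sK^{(\delta)}$ disclose its input with probability $\delta$ and otherwise run $\sK$, using disjoint output alphabets in the two cases (cf.\ \cite{KOV,PAJL}). If $\sK\in\Q_\eps$, then $\sK^{(\delta)}\in\Q_{\eps,\delta}$. For any $\sK$,
\begin{equation}\label{eq:disclose}
D_f(P\sK^{(\delta)}\|Q\sK^{(\delta)})=\delta D_f(P\|Q)+(1-\delta)D_f(P\sK\|Q\sK).
\end{equation}

\noindent\textbf{Interactivity:} In a \emph{sequentially interactive} $(\eps,\delta)$-LDP protocol, user $i$ releases $Z_i\sim\sK_i(\cdot|X_i,Z^{i-1})$, where $\sK_i(\cdot|\cdot,z^{i-1})\in\Q_{\eps,\delta}$ for every history $z^{i-1}$. The non-interactive protocol in which every user applies $\sK$ is written $\sK^{\otimes n}$.

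\section{LDP as Contraction on a Single Pair}

We compare two relations between pairs of distributions.

\begin{definition}
The pair $(P',Q')$ is an \emph{$(\eps,\delta)$-image} of $(P,Q)$ if it equals $(P\sK,Q\sK)$ for some $\sK\in\Q_{\eps,\delta}$. It is an \emph{$(\eps,\delta)$-contraction} of $(P,Q)$ if it satisfies \eqref{eq:contr}.
\end{definition}

The second relation makes no reference to a mechanism. The following lemma collects the known results recalled above. The Appendix contains its short proof, together with the proofs of our own results.

\begin{lemma}[\cite{ZADC,NGH,GNCI}]\label{lem:known}
Every $(\eps,\delta)$-image of $(P,Q)$ is an $(\eps,\delta)$-contraction of $(P,Q)$. For each fixed $\gamma$, some $(\eps,\delta)$-image attains equality in \eqref{eq:contr}.
\end{lemma}

If privacy is not required, equality can be attained at all orders simultaneously.

\begin{example}[Clipped pair]\label{ex:clip}
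Let $\gamma_-<1<\gamma_+$ be the two roots of $\lambda\sE_\gamma(P\|Q)=|\gamma-1|$. Put $B_+=\{\dd P/\dd Q\ge\gamma_+\}$ and $B_-=\{\dd P/\dd Q\le\gamma_-\}$. Consider the kernel $\mathsf C$ that merges each of $B_+$ and $B_-$ into one symbol and then, with probability $1-\theta$, overwrites its output by a uniform choice between these two symbols. This kernel is in general not $\eps'$-LDP for any $\eps'$. Define
\[
(P_\eps,Q_\eps)\coloneqq(P\mathsf C,Q\mathsf C),\qquad(P_{\eps,\delta},Q_{\eps,\delta})\coloneqq(P\mathsf C^{(\delta)},Q\mathsf C^{(\delta)}).
\]
The merged symbols have likelihood ratios $\frac{1+\lambda P(B_\pm)}{1+\lambda Q(B_\pm)}=\gamma_\pm$. Thus the likelihood ratio is clipped, as in Huber's least favorable pairs \cite{Huber}. It follows that $\sE_\gamma(P_\eps\|Q_\eps)$ equals $\theta\sE_\gamma(P\|Q)-\frac{\gamma-1}{\lambda+2}$ on $[1,\gamma_+]$ and vanishes for larger $\gamma$. By symmetry, $\sE_\gamma(P_\eps\|Q_\eps)=\sG_\gamma(P\|Q)$ for all $\gamma$. By \eqref{eq:disclose}, the pair $(P_{\eps,\delta},Q_{\eps,\delta})$ attains equality throughout \eqref{eq:contr}. Hence the $(\eps,\delta)$-contractions of $(P,Q)$ are exactly the pairs that it dominates.
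\end{example}

Our main result is the converse of Lemma~\ref{lem:known}.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\delta\in[0,1)$.
\begin{enumerate}
\item[(a)] Relative to any pair $(P,Q)$,
\[
(\eps,\delta)\text{-image}\ \Longrightarrow\ (\eps,\delta)\text{-contraction}\ \Longrightarrow\ (\tfrac32\eps,\delta)\text{-image}.
\]
Moreover, there is a single $\sK^\star\in\Q_{3\eps/2,\delta}$ such that $(P\sK^\star,Q\sK^\star)$ dominates every $(\eps,\delta)$-contraction of $(P,Q)$.
\item[(b)] Let $P$ and $Q$ have densities $(1\pm x)/2$ on $[-1,1]$. If $\sK\in\Q_{\eps',\delta}$ and $(P\sK,Q\sK)$ dominates every $(\eps,\delta)$-image of $(P,Q)$, then
\[
\eps'\ge\tfrac32\eps-4.
\]
In particular, the contraction $(P_{\eps,\delta},Q_{\eps,\delta})$ is not an $(\eps',\delta)$-image for any $\eps'<\frac32\eps-4$, and no constant smaller than $\frac32$ is valid in (a).
\end{enumerate}
\end{theorem}

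So any kernel, private or not, that satisfies \eqref{eq:contr} on one pair agrees on that pair with a $(\frac32\eps,\delta)$-LDP mechanism. There is no approximation error and no loss in $\delta$.

The mechanism $\sK^\star$ is explicit. Apart from disclosure with probability $\delta$, it maps the likelihood ratio monotonically into an interval and applies the square-wave randomizer of \cite{PM,SW}. The new ingredient is the monotone map, which keeps the loss of information small at every $\gamma$ for an arbitrary pair. The exponent in (b) reflects the squared error of order $e^{-2\eps'/3}$ that is familiar from additive noise \cite{GV}: domination forces this error down to order $e^{-\eps}$.

\begin{remark}\label{rem:small}
The factor $\frac32$ is forced by large $\eps$. As $\eps\to0$, part (a) also holds with $\eps+O(\eps^2)$ in place of $\frac32\eps$, uniformly in $P$, $Q$ and $\delta$. We do not determine the least admissible level for each fixed $\eps$.
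\end{remark}

One may instead keep $\eps$ and ask for more contraction. This question has an exact answer for all parameter values.

\begin{theorem}\label{thm:kappa}
Let $\kappa(\eps)\coloneqq1+\eps+\frac1{1+e^\eps}$. If
\begin{equation}\label{eq:kappa}
\sE_\gamma(P'\|Q')\le\delta\,\sE_\gamma(P\|Q)+\frac{1-\delta}{\kappa(\eps)}\,\sG_\gamma(P\|Q)\qquad\text{for all }\gamma>0,
\end{equation}
then $(P',Q')$ is an $(\eps,\delta)$-image of $(P,Q)$. For every $\eps>0$ and $\delta\in[0,1)$, this fails if $\kappa(\eps)$ is replaced by a smaller positive number, even on finite alphabets.
\end{theorem}

Since $\kappa(\eps)>1$, the classes of images and contractions differ at every privacy level. The two theorems also apply to all $f$-divergences at once.

\begin{corollary}\label{cor:f}
For every $(P,Q)$ there are $\sK^\circ\in\Q_{\eps,\delta}$ and $\sK^\star\in\Q_{3\eps/2,\delta}$ such that, for every $f$ and every $\sK\in\Q_{\eps,\delta}$,
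\begin{align*}
D_f(P\sK\|Q\sK)&\le\delta D_f(P\|Q)+(1-\delta)D_f(P_\eps\|Q_\eps)\le D_f(P\sK^\star\|Q\sK^\star),\\
D_f(P\sK^\circ\|Q\sK^\circ)&=\delta D_f(P\|Q)+\frac{1-\delta}{\kappa(\eps)}D_f(P_\eps\|Q_\eps).
\end{align*}
\end{corollary}

The next two sections turn to estimation and to testing.

\section{Private Minimax and Bayesian Risk}

A model $\P\subset\P(\X)$ has \emph{dimension} $d$ if its linear span has dimension $d+1$. For example, the mixtures of $d+1$ known components form a model of dimension at most $d$, whatever the size of $\X$. Call $\sL$ \emph{$\eps$-universal} for $\P$ if for every $\sK\in\Q_\eps$ there is a kernel $\sW$ with
\[
P\sL\sW=P\sK\qquad\text{for all }P\in\P.
\]
A one-dimensional model lies in the span of any two of its members. By Theorem~\ref{thm:main}, it therefore has an $\eps$-universal mechanism in $\Q_{3\eps/2}$. The next theorem gives the optimal factor in every dimension.

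\begin{theorem}\label{thm:model}
There is an absolute constant $c_0$ such that the following holds for all $d\ge1$ and $\eps>0$. Every model of dimension $d$ has an $\eps$-universal mechanism $\sL\in\Q_{\eps'}$ with
\[
\eps'\le\big(1+\tfrac d2\big)\eps+c_0\,d\log(d+1).
\]
For some model of dimension $d$, every $\eps$-universal mechanism in $\Q_{\eps'}$ has
\[
\eps'\ge\big(1+\tfrac d2\big)\eps-c_0\,d\log(d+1).
\]
\end{theorem}

This theorem concerns only $\delta=0$, and its two bounds match when $\eps$ is large compared with $\log(d+1)$.

Suppose $n$ users hold i.i.d.\ samples from some $P\in\P$. For a loss $\ell$, let $\mathcal R_n(\P,\ell,\eps)$ be the minimax risk over all estimators and all sequentially interactive $\eps$-LDP protocols. Let $\mathcal R_n(\P,\ell,\sL)$ be the minimax risk when the protocol is fixed to be $\sL^{\otimes n}$.

\begin{corollary}\label{cor:risk}
The mechanism $\sL\in\Q_{\eps'}$ constructed for Theorem~\ref{thm:model} satisfies
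\[
\mathcal R_n(\P,\ell,\eps')\le\mathcal R_n(\P,\ell,\sL)\le\mathcal R_n(\P,\ell,\eps)
\]
for every $n$ and $\ell$. The same inequalities hold for the Bayes risk under every prior.
\end{corollary}

The data can thus be collected once, without interaction, before the loss or the prior is chosen.

\section{Private Hypothesis Testing}

Consider testing $P$ against $Q$ from $n$ i.i.d.\ samples, with type I error at most $\alpha$. Let $\beta_n(\alpha;P,Q)$ be the least type II error without privacy. Let $\beta_n^{\eps,\delta}(\alpha)$ be the infimum of the type II error over sequentially interactive $(\eps,\delta)$-LDP protocols. A one-sided bound on the exponent of $\beta_n^{\eps,\delta}(\alpha)$ for non-interactive protocols appears in \cite{AAC}. Theorem~\ref{thm:main} places the whole private error curve between two explicit non-private ones, at every sample size.

\begin{corollary}\label{cor:test}
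For all $n\ge1$ and $\alpha\in[0,1]$,
\[
\beta_n(\alpha;P_{\eps,\delta},Q_{\eps,\delta})\le\beta_n^{\eps,\delta}(\alpha)\le\beta_n(\alpha;P_{2\eps/3,\delta},Q_{2\eps/3,\delta}).
\]
The upper bound is achieved by a protocol $\sK^{\otimes n}$ in which $\sK$ depends on neither $n$ nor $\alpha$.
\end{corollary}

{\small
\begin{thebibliography}{99}
\bibitem{EGS} A. Evfimievski, J. Gehrke, and R. Srikant, ``Limiting privacy breaches in privacy preserving data mining,'' in \emph{Proc. ACM PODS}, 2003.
\bibitem{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{DJW} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
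\bibitem{AAC} S. Asoodeh, M. Aliakbarpour, and F. P. Calmon, ``Local differential privacy is equivalent to contraction of $\sE_\gamma$-divergence,'' arXiv:2102.01258, 2021.
\bibitem{AZ} S. Asoodeh and H. Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{ZA} B. Zamanlooy and S. Asoodeh, ``Strong data processing inequalities for locally differentially private mechanisms,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{ZADC} B. Zamanlooy, S. Asoodeh, M. Diaz, and F. P. Calmon, ``$\sE_\gamma$-mixing time,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{NGH} T. Nuradha, I. George, and C. Hirche, ``Information contraction under $(\eps,\delta)$-differentially private mechanisms,'' arXiv:2601.16845, 2026.
\bibitem{GNCI} E. Ghazi, J. Nasser, F. Calmon, and I. Issa, ``Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy,'' arXiv:2606.07443, 2026.
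\bibitem{PAJL} A. Pensia, A. R. Asadi, V. Jog, and P.-L. Loh, ``Simple binary hypothesis testing under local differential privacy and communication constraints,'' arXiv:2301.03566, 2023.
\bibitem{NPL} S.-H. Nam, H.-Y. Park, and S.-H. Lee, ``Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives,'' arXiv:2605.02319, 2026.
\bibitem{Release} ``Releasing one private state to decision-makers with unknown utilities,'' arXiv:2612.08562, 2026.
\bibitem{Blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{Torgersen} E. Torgersen, \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem{Huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{PM} N. Wang et al., ``Collecting and analyzing multidimensional data with local differential privacy,'' in \emph{Proc. IEEE ICDE}, 2019.
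\bibitem{SW} Z. Li et al., ``Estimating numerical distributions under local differential privacy,'' in \emph{Proc. ACM SIGMOD}, 2020.
\bibitem{GV} Q. Geng and P. Viswanath, ``The optimal noise-adding mechanism in differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol. 16, 1975.
\bibitem{DRS} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. Ser. B}, vol. 84, 2022.
\end{thebibliography}
}

\appendix

The proofs use coordinates that treat $P$ and $Q$ symmetrically. Let $M=(P+Q)/2$ and write $\dd P=(1+r)\dd M$ and $\dd Q=(1-r)\dd M$, with $r:\X\to[-1,1]$. Expectations refer to $X\sim M$, so $\E r=0$. Conversely, any $M$ and any such $r$ of mean zero define a pair. Exchanging $P$ and $Q$ replaces $r$ by $-r$. Put
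\[
h(u)\coloneqq\E|r-u|,\qquad T(u)\coloneqq\E[r-u]_+=\tfrac12\big(h(u)-u\big).
\]
The function $h$ is positive, convex and $1$-Lipschitz. It satisfies $h(u)\ge|u|$, with equality for $|u|\ge1$. If $Z$ is the output of a kernel $\sK$, then the role of $r$ for $(P\sK,Q\sK)$ is played by $\hat r=\E[r(X)|Z]$. We write $h_\sK(u)=\E|\hat r-u|$ and $T_\sK(u)=\E[\hat r-u]_+$.

For $|u|<1$ we have $h(u)=\frac12\|(1-u)P-(1+u)Q\|$. With $\gamma=\frac{1+u}{1-u}$, this gives
\begin{equation}\label{eq:dict}
(1-u)\sE_\gamma(P\|Q)=h(u)-|u|,\qquad(1-u)\sG_\gamma(P\|Q)=[\theta h(u)-|u|]_+.
\end{equation}
For $u\ge0$, these two quantities equal $2T(u)$ and $\frac2{\lambda+2}[\lambda T(u)-u]_+$.

\begin{proof}[Proof of Lemma~\ref{lem:known}]
By symmetry, take $u\ge0$. Let $\phi(x)=\sK(\hat r>u|x)$, with supremum $\alpha$ and infimum $\beta$. Then
\[
T_\sK(u)=\E[(r-u)\phi]\le(\alpha-\beta)T(u)-\beta u.
\]
Write $\alpha-\beta=\delta+\lambda w$. Privacy applied to $\{\hat r>u\}$ and to its complement gives $w\le\beta$ and $w\le1-\alpha$. Adding these yields $w\le\frac{1-\delta}{\lambda+2}$. Hence
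\[
T_\sK(u)\le\delta T(u)+[w]_+(\lambda T(u)-u)\le\delta T(u)+\tfrac{1-\delta}{\lambda+2}[\lambda T(u)-u]_+,
\]
which is \eqref{eq:contr}. The $\eps$-LDP kernel that outputs $1$ with probability $(1+\lambda1_{\{r(x)>u\}})/(\lambda+2)$, and $0$ otherwise, attains equality for $\delta=0$. For general $\delta$, use \eqref{eq:disclose}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The first implication is Lemma~\ref{lem:known}. For the rest, it suffices to construct $\sK\in\Q_{3\eps/2}$ with
\begin{equation}\label{eq:goal}
h_\sK(u)\ge\theta h(u)\qquad\text{for all }u\in I\coloneqq\{u:|u|\le\theta h(u)\}.
\end{equation}
Indeed, $h_\sK(u)\ge|u|$ always holds, so \eqref{eq:dict} then gives $\sE_\gamma(P\sK\|Q\sK)\ge\sG_\gamma(P\|Q)$ for all $\gamma$. By \eqref{eq:disclose} and Blackwell's theorem, the output pair of $\sK^\star=\sK^{(\delta)}$ dominates every $(\eps,\delta)$-contraction. Post-processing preserves privacy, so each of these is a $(\frac32\eps,\delta)$-image.

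\smallskip\noindent\emph{Step 1: Parameters.} Define $\lambda'$, $a$ and $\mu\in(0,\pi/2)$ by
\[
\lambda'=e^{3\eps/2}-1,\qquad3a+1=\frac{2\lambda'}{\lambda},\qquad\sin^2\mu=\theta.
\]
With $w=e^{\eps/2}>1$, we have $3a=\frac{2w^2+w+1}{w+1}$ and $3a-1=\frac{2w^2}{w+1}$. In particular, $a>\frac23$. We claim that
\begin{equation}\label{eq:num}
\lambda'\mu^2\le3\theta a^2(3a-1).
\end{equation}

The function $11\sin t-t(7+4\cos t)$ has derivative $(4t-7\tan\frac t2)\sin t$. On $[0,\frac\pi2]$ the first factor is concave and vanishes at $0$, so the function first increases and then decreases. It is nonnegative at both endpoints because $\pi<22/7$, and hence nonnegative throughout. Next, $\cos\mu=\sqrt{2/(w^2+1)}\ge7/(5w+2)$, as this is equivalent to $w^2+40w-41\ge0$. Therefore
\[
\frac\mu{\sin\mu}\le\frac{11}{7+4\cos\mu}\le\frac{11}7\cdot\frac{5w+2}{5w+6}\le\frac{11}7\cdot\frac{29}{28}\cdot\frac{2w^2+w+1}{(w+1)(2w+1)}=\frac{319}{196}\cdot\frac{3a}{2w+1}.
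\]
The third inequality is equivalent to $10w^3-39w^2+11w+118\ge0$, which holds because $5w^3+5w^3+118\ge42w^2$ by AM--GM. Since $(319/196)^2<8/3$, we get $\mu^2/\theta\le24a^2/(2w+1)^2$. Multiplying by $\lambda'\le w^3\le\frac{w^2(2w+1)^2}{4(w+1)}$ proves \eqref{eq:num}.

\smallskip\noindent\emph{Step 2: A coordinate on the tangents of $h$.} Let $s(u)=u/(\theta h(u))$. For $u\ne v$, with chord slope $\bar\zeta=\frac{h(v)-h(u)}{v-u}$, direct computation gives
\begin{equation}\label{eq:chord}
\theta\big(s(v)-s(u)\big)=\frac{(v-u)\big(1-\theta s(v)\bar\zeta\big)}{h(u)}.
\end{equation}
Since $|\theta s|\le1$ and $|\bar\zeta|\le1$, the function $s$ is nondecreasing. So $I=\{|s|\le1\}$ is a compact interval, and \eqref{eq:chord} shows that $s$ is strictly increasing on it. The set $\Gamma=\{(v,\zeta):v\in I,\ \zeta\in\partial h(v)\}$ is a compact arc along which both coordinates are nondecreasing. On $\Gamma$ define
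\[
m=\frac{s(v)+\zeta}2\in[-1,1],\qquad y=\frac a\mu\arcsin(m\sin\mu)\in[-a,a].
\]
Then $y$ is continuous and strictly increasing along $\Gamma$, so its range is a compact interval.

\smallskip\noindent\textbf{Claim.} If $(u,\zeta_0),(v,\zeta)\in\Gamma$ have coordinates $y_0$ and $y$, then
\begin{equation}\label{eq:tangent}
h(v)+\zeta(u-v)\ge h(u)\Big(1-\frac{\mu^2}{a^2}(y-y_0)^2\Big).
\end{equation}

To prove the claim, assume $u\ne v$, since otherwise it is clear. Let $m_0$ and $m$ be the corresponding values of $m$, and put $c=(s(v)+\bar\zeta)/2\in[-1,1]$. Each of $s(v)-s(u)$, $\bar\zeta-\zeta_0$ and $\zeta-\bar\zeta$ is zero or has the sign of $v-u$. The first two add up to $2(c-m_0)$, and the third equals $2(m-c)$. Using \eqref{eq:chord} and $s(v)\bar\zeta\le c^2$,
\[
1-\frac{h(v)+\zeta(u-v)}{h(u)}=\frac{(v-u)(\zeta-\bar\zeta)}{h(u)}=\frac{\theta(s(v)-s(u))(\zeta-\bar\zeta)}{1-\theta s(v)\bar\zeta}\le\frac{4\theta(c-m_0)(m-c)}{1-\theta c^2}.
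\]
Put $t=\sqrt\theta\,c$, $A=\mu y_0/a$ and $B=\mu y/a$. The right side is $4(t-\sin A)(\sin B-t)/(1-t^2)$. The identity
\[
(1-t^2)\sin^2\tfrac{B-A}2-(t-\sin A)(\sin B-t)=\big(t\cos\tfrac{B-A}2-\sin\tfrac{A+B}2\big)^2
\]
bounds it by $4\sin^2\frac{B-A}2\le(B-A)^2$. This proves \eqref{eq:tangent}.

\smallskip\noindent\emph{Step 3: The mechanism.} For $\sigma\in[-a,a]$, let $(v_\sigma,\zeta_\sigma)$ be the point of $\Gamma$ whose coordinate $y$ is nearest to $\sigma$. Let $g_\sigma(x)=\sgn(v_\sigma-r(x))$ when $r(x)\ne v_\sigma$. On $\{r=v_\sigma\}$, let $g_\sigma$ be the constant in $[-1,1]$ that makes $\E g_\sigma=\zeta_\sigma$, taking $0$ if this set is null. Such a constant exists because $\zeta_\sigma\in\partial h(v_\sigma)$. Then
\begin{equation}\label{eq:line}
\E[(u-r)g_\sigma]=h(v_\sigma)+\zeta_\sigma(u-v_\sigma)\qquad\text{for all }u.
\end{equation}

For each $x$, the function $\sigma\mapsto g_\sigma(x)$ is nondecreasing. Given $X=x$, we may therefore draw $Y\in[-a,a]$ whose distribution function is $(1+g_\sigma(x))/2$ at almost every $\sigma\in(-a,a)$. The mechanism $\sK$ then releases $Z$ with density
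\[
\frac{1+\lambda'1_{\{|z-Y|\le1/2\}}}{\lambda'+2a+1},\qquad|z|\le a+\tfrac12.
\]
This density takes two values, whose ratio is $1+\lambda'$. Hence $\sK\in\Q_{3\eps/2}$. For $|\tau|\le a-\frac12$,
\begin{equation}\label{eq:window}
(\lambda'+2a+1)\,\E[\sgn(\tau-Z)\,|\,X=x]=2\tau+\lambda'\int_{\tau-1/2}^{\tau+1/2}g_\sigma(x)\,\dd\sigma.
\end{equation}

\smallskip\noindent\emph{Step 4: Proof of \eqref{eq:goal}.} Fix $u\in I$ and $\zeta_0\in\partial h(u)$, with coordinates $m_0$ and $y_0$, and put $s_0=s(u)$. For every $\tau$,
\[
h_\sK(u)\ge\E[(u-\hat r)\sgn(\tau-Z)]=\E[(u-r)\sgn(\tau-Z)].
\]
The coordinate $y$ of $(v_\sigma,\zeta_\sigma)$ lies within $|\sigma-y_0|$ of $y_0$, and $u=\theta s_0h(u)$. So for $|\tau|\le a-\frac12$, equations \eqref{eq:tangent}--\eqref{eq:window} give
\[
(\lambda'+2a+1)\frac{h_\sK(u)}{h(u)}\ge2\theta\tau s_0+\lambda'-\frac{\lambda'\mu^2}{a^2}\Big(\frac1{12}+(\tau-y_0)^2\Big).
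\]
We need the right side to be at least $\theta(\lambda'+2a+1)$. Now $\lambda'(1-\theta)=2\theta\lambda'/\lambda=\theta(3a+1)$. By \eqref{eq:num}, it is therefore enough to find $|\tau|\le a-\frac12$ with
\begin{equation}\label{eq:final}
(3a-1)\big(\tfrac14+3(\tau-y_0)^2\big)\le a+2\tau s_0.
\end{equation}

Suppose $y_0\ge0$; the other case is symmetric. Take $\tau=\min\{y_0,a-\frac12\}\ge0$. Concavity of the sine gives $m_0\ge y_0/a$, and so $s_0=2m_0-\zeta_0\ge2y_0/a-1$. We check \eqref{eq:final} with $s_0$ replaced by this lower bound.

If $y_0\le a-\frac12$, the left side is $(3a-1)/4$ and the right side is $a+2y_0(2y_0/a-1)\ge3a/4$. For $y_0\in[a-\frac12,a]$, the left side is convex in $y_0$ and the right side is affine, so only the endpoints matter. The endpoint $a-\frac12$ has just been treated, and at $y_0=a$ both sides equal $3a-1$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:small}]
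Release $Z\in\{-1,1\}$ with $\E[Z|X=x]=\tanh(\eps'/2)g_0(x)$. This is $\eps'$-LDP. By \eqref{eq:tangent} and \eqref{eq:line}, we have $h_\sK\ge\tanh(\eps'/2)(1-\mu^2)h$ on $I$. Since $\mu^2=O(\eps)$, condition \eqref{eq:goal} holds for some $\eps'=\eps+O(\eps^2)$.
\end{proof}

One estimate gives the lower bounds in both Theorem~\ref{thm:main} and Theorem~\ref{thm:model}.

\begin{lemma}\label{lem:cube}
For $1\le i\le d$, let $P_i$ and $Q_i$ have densities $2^{-d}(1\pm x_i)$ on $[-1,1]^d$. Suppose $\sK\in\Q_{\eps',\delta}$ and, for each $i$, the pair $(P_i\sK,Q_i\sK)$ dominates every $(\eps,\delta)$-image of $(P_i,Q_i)$. If $t\coloneqq\sqrt{8de^{-\eps}}<1$, then
\[
e^{\eps'}\ge\tfrac23(1-t)^3\,t^{-(d+2)}.
\]
\end{lemma}

\begin{proof}
For the $i$th pair, $M$ is uniform on the cube, $r=X_i$ and $\hat r=\hat X_i$, where $\hat X=\E[X|Z]$. Lemma~\ref{lem:known} and \eqref{eq:dict} give $h-h_\sK\le(1-\delta)(1-\theta)h$ on $(-1,1)$. Also, $\int_{-1}^1|z-u|\,\dd u=1+z^2$ for $|z|\le1$. Hence
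\[
\E(X_i-\hat X_i)^2=\E r^2-\E\hat r^2=\int_{-1}^1(h-h_\sK)\,\dd u\le\tfrac43(1-\delta)(1-\theta)\le\tfrac83(1-\delta)e^{-\eps}.
\]
So $\Delta\coloneqq\E|X-\hat X|_2^2\le(1-\delta)t^2/3$.

For $y$ in the cube, consider the output event $A_y=\{|\hat X-y|_\infty\le t\}$ and put $p(y)=\sK(A_y|y)$. Markov's inequality gives $\E[p(X)-\delta]_+\ge1-\delta-\Delta/t^2\ge\frac23(1-\delta)$. Privacy gives $\sK(A_y|x)\ge e^{-\eps'}[p(y)-\delta]_+$ for all $x$. Therefore
\[
\E\big[|X-\hat X|_2^2\,1_{A_y}\big]\ge e^{-\eps'}[p(y)-\delta]_+\,\E[|X_1-y_1|-t]_+^2\ge e^{-\eps'}[p(y)-\delta]_+\frac{(1-t)^3}3.
\]
The last step holds because the expectation is convex and even in $y_1$, and so is smallest at $y_1=0$. Now average over uniform $y$. The left side becomes at most $t^d\Delta$, so $t^{d+2}\ge\frac23e^{-\eps'}(1-t)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:known} at $\gamma=1$, applied to both $\eps$ and $\eps'$, gives $\eps'\ge\eps$. This settles $\eps\le8$. For $\eps>8$, apply Lemma~\ref{lem:cube} with $d=1$. Then $t<0.06$, and
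\[
e^{\eps'}\ge\tfrac23(0.94)^3\,8^{-3/2}e^{3\eps/2}>e^{3\eps/2-4}.
\]
The last assertion follows because $(P_{\eps,\delta},Q_{\eps,\delta})$ dominates every $(\eps,\delta)$-image.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
\emph{Sufficiency.} Let $c=1/((\lambda+2)\kappa(\eps))$. By \eqref{eq:disclose}, \eqref{eq:dict} and Blackwell's theorem, it is enough to find $\sK\in\Q_\eps$ such that $T_\sK(u)\ge c[\lambda T(u)-u]_+$ for all $u\ge0$, both for $r$ and for $-r$.

Let $p_+=M(r>0)$. For $p\in[0,p_+]$, let $\chi_p^+:\X\to[0,1]$ be the Neyman--Pearson test for large $r$ with $\E\chi_p^+=p$, chosen to vanish on $\{r\le0\}$. Then $F(p)=\E[r\chi_p^+]$ is continuous and concave, and $T(u)=\max_p(F(p)-up)$ for $u\ge0$. The function $\rho(p)=\lambda F(p)/(1+\lambda p)$ is quasi-concave, so it is nonincreasing to the right of a maximizer $p_0$. Moreover,
\begin{equation}\label{eq:maxp}
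[\lambda T(u)-u]_+=\max_{p_0\le p\le p_+}(1+\lambda p)[\rho(p)-u]_+.
\end{equation}
Values $p<p_0$ can be omitted here because neither factor is larger there than at $p_0$.

Let $w_+$ be the measure with a unit atom at $p_0$ and density $\lambda/(1+\lambda p)$ on $(p_0,p_+]$. Its mass is $W_+\le1+\log(1+\lambda p_+)$. Define $p_-$, $\chi_p^-$, $w_-$ and $W_-$ in the same way from $-r$. On input $x$, the kernel $\sK$ outputs $(\pm,p)$ according to the measures $c(1+\lambda\chi_p^\pm(x))\,w_\pm(\dd p)$, and outputs $\perp$ with the remaining probability.

We check that $\sK$ is well defined and private. By symmetry, assume $W_+\ge W_-$. We have $p_++p_-\le1$, and $(\lambda+2)\log(1+\lambda p)+\log(1+\lambda(1-p))$ is increasing on $[0,1]$. Hence
\[
(\lambda+2)W_++W_-\le(\lambda+2)(1+\eps)+1=1/c.
\]
Equivalently, $R\coloneqq1-c(W_++W_-)\ge c(1+\lambda)W_+$. At each $x$, at most one of the families $\chi^+$ and $\chi^-$ is nonzero. So the probability of $\perp$ lies in $[R-c\lambda W_+,R]\subset[e^{-\eps}R,R]$. The other outputs have densities in $[c,ce^\eps]$, and thus $\sK\in\Q_\eps$.

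On the output $(+,p)$ we have $\hat r=\rho(p)$. If $p^*$ attains the maximum in \eqref{eq:maxp}, then
\[
T_\sK(u)\ge c\int_{[p_0,p^*]}(1+\lambda p)[\rho(p)-u]_+\,w_+(\dd p)\ge c(1+\lambda p^*)[\rho(p^*)-u]_+,
\]
as required. The same argument applies to $-r$.

\smallskip\noindent\emph{Optimality.} Suppose the theorem holds with a constant $\kappa'$. We may assume $\kappa'\ge1$, and we now put $c=\frac{1-\delta}{(\lambda+2)\kappa'}$. Erasing the output of $\mathsf C$ in Example~\ref{ex:clip} with probability $1-1/\kappa'$, and then adding disclosure, gives a pair that attains equality in \eqref{eq:kappa} with $\kappa'$. So every $(P,Q)$ admits a $\sK\in\Q_{\eps,\delta}$ with
\begin{equation}\label{eq:assume}
T_\sK(u)\ge\delta T(u)+c(\lambda T(u)-u),\qquad0\le u<1,
\end{equation}
both for $r$ and for $-r$. Let $\phi(x)=\sK(\hat r>u|x)$, $\beta=\inf\phi$ and $\alpha=\delta+e^\eps\beta$. Privacy gives $\beta\le\phi\le\alpha$. Since $T_\sK(u)=\E[(r-u)\phi]$, inequality \eqref{eq:assume} can be rewritten as
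\begin{equation}\label{eq:slack}
\E\big[[r-u]_+(\alpha-\phi)\big]+\E\big[[u-r]_+(\phi-\beta)\big]\le(\beta-c)(\lambda T(u)-u).
\end{equation}

Fix $n\ge1$ and $0<p<1/(\lambda+3)$, and put
\[
b=\frac{\lambda p}{1+\lambda p},\qquad q=\frac{1-(\lambda+3)p}n,\qquad t_j=1+\lambda(p+jq).
\]
For small $\eta>0$, define a pair on the alphabet $\{0,1,\dots,n,\circ,\bullet\}$ by
\[
\begin{array}{c|cccc}
x&0&i\in\{1,\dots,n\}&\circ&\bullet\\\hline
r(x)&1&b-\eta^{2(n-i)+2}&0&-1\\
M(x)&p&q&(\lambda+2)p-p'&p'
\end{array}
\]
where $p'=p+q\sum_{i=1}^nr(i)$, so that $\E r=0$. As $p\le p'\le(1+\lambda)p$, all masses stay bounded away from zero as $\eta\to0$.

For $0\le j\le n$, let $u_j=b-\eta^{2(n-j)+1}$. As $\eta\to0$,
\[
\frac{\lambda T(u_j)-u_j}{b-u_j}\to t_j,\qquad\frac{r(x)-u_j}{b-u_j}\to\begin{cases}+\infty,&x=0,\\1,&x\in\{1,\dots,j\},\\-\infty,&\text{otherwise.}\end{cases}
\]
Pass to a sequence $\eta\to0$ along which the quantities $\phi,\alpha,\beta$ at each $u_j$ converge, with limits $\phi_j,\alpha_j,\beta_j$. Divide \eqref{eq:slack} by $b-u_j$. The right side stays bounded and every term on the left is nonnegative. In the limit,
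\begin{equation}\label{eq:limits}
\phi_j(0)=\alpha_j,\qquad\phi_j(x)=\beta_j\ \text{ for }x\notin\{0,\dots,j\},\qquad q\sum_{i=1}^j\big(\alpha_j-\phi_j(i)\big)\le(\beta_j-c)t_j.
\end{equation}

For $1\le i\le j$, apply privacy to the event $\{u_j<\hat r\le u_{i-1}\}$ and the inputs $i$ and $\circ$. This gives $\phi_j(i)-\beta_{i-1}\le e^\eps(\beta_j-\beta_{i-1})+\delta$, that is, $\alpha_j-\phi_j(i)\ge\lambda\beta_{i-1}$. Thus
\[
\beta_jt_j\ge ct_j+\sum_{i=1}^j(t_i-t_{i-1})\beta_{i-1},\qquad0\le j\le n.
\]
The numbers $c\big(1+\sum_{i=1}^j(t_i-t_{i-1})/t_i\big)$ satisfy these relations with equality. By induction, they are lower bounds for the $\beta_j$.

Next, apply \eqref{eq:slack} to $-r$ at $u'=\frac{\lambda p'}{1+\lambda p'}-\eta$, where the last factor in \eqref{eq:slack} equals $(1+\lambda p')\eta$. Along a further subsequence, the same argument shows that $\sK(\hat r<-u'|x)$ tends to a common limit $\beta'\ge c$ for all $x\ne\bullet$.

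Finally, apply privacy to the event $\{-u'\le\hat r\le u_n\}$ and the inputs $\circ$ and $0$. By \eqref{eq:limits},
\[
1-\beta_n-\beta'\le e^\eps(1-\alpha_n-\beta')+\delta,
\]
which simplifies to $(\lambda+2)\beta_n+\beta'\le1-\delta$. Inserting the lower bounds on $\beta_n$ and $\beta'$ gives
\[
\kappa'\ge1+\sum_{i=1}^n\frac{t_i-t_{i-1}}{t_i}+\frac1{\lambda+2}.
\]
As $p\to0$ and $n\to\infty$, the sum tends to $\int_1^{1+\lambda}\dd t/t=\eps$. Hence $\kappa'\ge\kappa(\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
The pair $(P\sK^\star,Q\sK^\star)$ dominates $(P_{\eps,\delta},Q_{\eps,\delta})$, which dominates $(P\sK,Q\sK)$. The first line follows from data processing and \eqref{eq:disclose}. For the second, erase the output of $\mathsf C$ with probability $1-1/\kappa(\eps)$ and add disclosure. The resulting pair has the stated $f$-divergences, and it is an $(\eps,\delta)$-image by Theorem~\ref{thm:kappa}.
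\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
\emph{Lower bound.} The distributions in Lemma~\ref{lem:cube} form a model of dimension $d$. If $\eps\ge\log(32d)$, then $t\le\frac12$, and the lemma with $\delta=0$ gives $\eps'\ge(1+\frac d2)(\eps-\log(8d))-\log12$. For smaller $\eps$, the claimed bound is negative once $c_0$ is large enough.

\smallskip\noindent\emph{Upper bound.} We use the theorem of Bronshtein and Ivanov \cite{BI} in the following form. There is an absolute constant $c_1$ such that, for $0<\rho<R$, every convex subset of a Euclidean ball of radius $R$ in $\R^{d+1}$ contains a set of at most $(c_1R/\rho)^{d/2}$ points whose convex hull is within Hausdorff distance $\rho$ of it.

Let $V$ be the span of $\P$ and let $D=d+1$. Choose an Auerbach basis $\nu_1,\dots,\nu_D$ of $V$. Thus $\|\nu_i\|=1$, and each $\nu\in V$ equals $\sum_ib_i(\nu)\nu_i$ with $|b_i(\nu)|\le\|\nu\|$. Put $\Lambda=\sum_i|\nu_i|$ and $v=(\dd\nu_i/\dd\Lambda)_{i\le D}$, so that $\Lambda(\X)=D$ and $|v|_1=1$ almost everywhere. Set
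\[
\eta=e^{-\eps},\qquad\rho=\frac\eta{4D},\qquad N=\Big(\frac{c_1\sqrt D}\rho\Big)^{d/2},\qquad e^{\eps'}=\frac N\rho.
\]
This $\eps'$ obeys the claimed bound. Let $\mathcal C$ be the convex set of $\eps'$-LDP kernels $\sL$ from $\X$ to $\X$ with $\sL(\cdot|x)\ll\Lambda$ for all $x$. We first show that some $\sL\in\mathcal C$ nearly preserves the model:
\begin{equation}\label{eq:near}
\sum_{i=1}^D\|\nu_i-\nu_i\sL\|\le\eta.
\end{equation}

The tuples $(\nu_i-\nu_i\sL)_i$ form a convex subset of $L^1(\Lambda)^D$. By the Hahn--Banach theorem, its distance from the origin is
\[
\sup_{g:\X\to[-1,1]^D}\ \inf_{\sL\in\mathcal C}\ \int\Big\langle g(x)-\int g(z)\sL(\dd z|x),\ v(x)\Big\rangle\Lambda(\dd x).
\]
Fix a measurable $g$. The set $S=\{\int g\,\dd U:U\in\P(\X),\ U\ll\Lambda\}\subset[-1,1]^D$ is convex, and its closure contains $g(x)$ for $\Lambda$-almost every $x$. Choose at most $N$ points $s_j=\int g\,\dd U_j$ of $S$ whose convex hull is within $\rho$ of $S$. Let $j(x)$ be the first index maximizing $\langle s_j,v(x)\rangle$. Then $\langle g(x)-s_{j(x)},v(x)\rangle\le\rho$ almost everywhere.

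Let $\sL$ apply $\eps'$-LDP randomized response to $j(x)$, obtaining an index $j$, and output a sample from $U_j$. The index is changed with probability at most $Ne^{-\eps'}=\rho$, and $|\langle s_j,v\rangle|\le1$. So the integral is at most $3D\rho=3\eta/4$. This holds for every $g$, which proves \eqref{eq:near}.

We now remove the remaining error. Fix $\sL$ satisfying \eqref{eq:near}. For $\nu\in V$ we have $\|\nu-\nu\sL\|\le\eta\|\nu\|$, and so $|b_i(\nu)|\le\|\nu\sL\|/(1-\eta)$. By the Hahn--Banach theorem, there are measurable functions $\psi_i$ with $|\psi_i|\le1/(1-\eta)$ and $b_i(\nu)=\int\psi_i\,\dd(\nu\sL)$ for all $\nu\in V$. Writing $\mathbf 1_z$ for the point mass at $z$, define the signed measures
\[
\omega_z=\mathbf 1_z+\sum_{i=1}^D\psi_i(z)(\nu_i-\nu_i\sL).
\]
Then $\int\omega_z\,(\nu\sL)(\dd z)=\nu$ for all $\nu\in V$. Each $\omega_z$ has total mass $1$, and its negative part has mass $t\le\eta/(1-\eta)=1/\lambda$. So $\omega_z=(1+t)U-tU'$ for some distributions $U$ and $U'$, where $1+t\ge e^\eps t$.

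For $\sK\in\Q_\eps$, inequality \eqref{eq:AAC} gives $U'\sK\le e^\eps U\sK$, and hence $\omega_z\sK\ge0$. Thus $\sW(\cdot|z)=\omega_z\sK$ is a Markov kernel, and $P\sL\sW=P\sK$ for all $P\in\P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The first inequality holds because $\sL\in\Q_{\eps'}$. For the second, fix a sequentially interactive $\eps$-LDP protocol and let $Y_1,\dots,Y_n$ be the outputs of $\sL^{\otimes n}$. Generate $Z_1,\dots,Z_n$ in turn, drawing $Z_i$ from $\int\sK_i(\cdot|x,Z^{i-1})\,\omega_{Y_i}(\dd x)$. By the preceding proof this is a Markov kernel. Since $Y_i$ is independent of $Z^{i-1}$, the sequence $Z^n$ has the law of the protocol's transcript under every $P\in\P$. Every estimator can therefore be reproduced with the same risk function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By Theorem~\ref{thm:main}(a) at level $2\eps/3$, the pair $(P_{2\eps/3,\delta},Q_{2\eps/3,\delta})$ is an $(\eps,\delta)$-image of $(P,Q)$. This gives the upper bound.

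The lower bound uses the standard composition argument (cf.\ \cite{DRS}). Let $S_n$ and $S_n'$ be the laws of the transcript $Z^n$ under $P$ and $Q$. Given any history, the two conditional laws of $Z_n$ form an $(\eps,\delta)$-image, and so they are dominated by $(P_{\eps,\delta},Q_{\eps,\delta})$. Integrating over the history and using induction on $n$, we obtain for every $\gamma>0$
\[
\|S_n-\gamma S_n'\|\le\|S_{n-1}\otimes P_{\eps,\delta}-\gamma S_{n-1}'\otimes Q_{\eps,\delta}\|\le\|P_{\eps,\delta}^{\otimes n}-\gamma Q_{\eps,\delta}^{\otimes n}\|.
\]
By Blackwell's theorem, $(P_{\eps,\delta}^{\otimes n},Q_{\eps,\delta}^{\otimes n})$ dominates $(S_n,S_n')$. Hence the error probabilities of any test based on the transcript are also achievable from $n$ samples of the clipped pair.
\end{proof}

\end{document}
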